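# A Short Proof of the Functional Uniform-in-Bandwidth Moderate Deviation Principle for Local Empirical Processes with Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Berrahou, Bouzebda and Douge obtained a functional moderate deviation principle for kernel-type processes with a covariate in a semi-metric space. We give a short proof whose only probabilistic inputs are symmetrization and the finite-dimensional Gärtner–Ellis theorem. One chaining bound, applied to a class of functions and then to its squares, replaces Talagrand's inequality. The data are i.i.d., the kernel is non-increasing, smooth and positive on $[0,1]$, the conditional small-ball probabilities factorize and vary regularly, and the bandwidth ranges over $[\vartheta_1h_n,\vartheta_2h_n]$. The index class is of VC type and its envelope has some exponential moment. At a fixed location, bounded and unbounded classes are treated together, over the whole moderate range of speeds. The same bound gives the deviations of the supremum over a set of locations, under uniform small-ball assumptions, entropy conditions and a logarithmic lower bound on the speed.

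## 1. INTRODUCTION

Kernel estimators of regression functions and conditional distributions remain available when the covariate is a curve, with a small-ball probability playing the role of the volume of the smoothing window; see [8, 9]. Large deviations of such estimators were studied by Cherfi [5] and by Louani and Ould Maouloud [13], and moderate deviations by Liu and Zhao [12]. Berrahou, Bouzebda and Douge [4] considered the underlying local empirical process, indexed jointly by a class of functions and by the bandwidth. Their main result [4, Theorem 3.2] is a moderate deviation principle for this process in the uniform topology.

The difficulty in results of this kind is exponential equicontinuity, which is usually obtained from concentration of measure. For the ordinary empirical process, Wu [19] used an isoperimetric inequality of Talagrand; see also [3, 11]. For the local empirical process, Mason [14] combined Talagrand's inequality with moment bounds, Poissonization, Gaussian approximation and the general theory of Arcones [1, 2]. The proof in [4] uses the Giné–Guillou form [10] of Talagrand's inequality and the theorems of Arcones. It also needs an exponential contiguity argument and a series of estimates for the increments in the function, the bandwidth and the location. Bounded and unbounded classes receive different hypotheses, each restricting the speed.

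Our purpose is to prove the theorem directly, assuming only the kernel and small-ball conditions of [4] and a VC-type class whose envelope has an exponential moment. Chaining bounds the Laplace transform of the supremum of an empirical process by that of its largest empirical second moment. The latter is a deterministic term plus the supremum of a second empirical process, indexed by squares. We apply the same bound to this second process, now using only the envelope. What remains is of fourth order and is negligible at every moderate speed. The entropy constants enter only through a prefactor that does not depend on $n$. Since the covariances converge uniformly, no estimate of increments in the bandwidth or the location is needed.

The ingredients are classical. Chaining conditionally on the sample, and controlling the empirical radius through the class of squares, are standard; see Pollard [16] and, for bounds on expectations, [7, 10]. Panchenko [15] derived variance-normalized inequalities from symmetrization and chaining. Portier [17] recently gave an elementary Bernstein-type inequality for VC-subgraph classes, but its prefactor grows with $n$, which slowly growing speeds cannot absorb. The passage from finite nets to the uniform topology follows the scheme of [1, 19], and the covariance computation is the integration by parts of [4, 8]; both are proved below. Our contribution is the two-step Laplace transform argument of Lemma 5.1 and the resulting proof.

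Section 2 defines the process. Section 3 states the results and compares the hypotheses with those of [4], two of which must be read in the way they are used there. Section 4 concludes. The theorems are proved in Section 5 from three lemmas, which are established in Section 6. Appendix A states the two textbook results that we use.

## 2. THE GENERAL PROCESS

Let $\zeta_i=(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, with law $P$. Here $Y\in\mathbb R^q$, and $X$ takes values in a space $\mathcal E$ with a pseudo-metric $d$ such that each $d(x,\cdot)$ is measurable. Let $\mathcal L$ be a class of measurable functions on $\mathbb R^q$ with a finite measurable envelope $L$. Fix $0<\vartheta_1<\vartheta_2<\infty$ and put
$$\mathcal H_0=[\vartheta_1,\vartheta_2],\qquad T=\mathcal L\times\mathcal H_0 .$$
Given a kernel $K$, a bandwidth $h=h_n$ and real coefficients $c_l(x)$, $d_l(x)$, write
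$$\Delta_i(x,h)=K\big(d(x,X_i)/h\big),\qquad \mathcal M_{x,l}(v)=c_l(x)l(v)+d_l(x).$$
For $z=(l,\varrho)\in T$, the process of [4] is
$$W_n(x,z)=\frac{1}{n\mathbf E\Delta_1(x,\varrho h)}\sum_{i=1}^n\Big\{\mathcal M_{x,l}(Y_i)\Delta_i(x,\varrho h)-\mathbf E\big[\mathcal M_{x,l}(Y_1)\Delta_1(x,\varrho h)\big]\Big\}.$$
The choice $c_l(x)=1$, $d_l(x)=-\mathbf E[l(Y)\mid X=x]$ gives the linear stochastic term of the Nadaraya–Watson estimator. We write $F_x^v(u)=\mathbb P(d(x,X)\le u\mid Y=v)$.

## 3. MAIN RESULTS

Fix $x\in\mathcal E$ and $\gamma\in\mathcal H_0$. We use the following assumptions.

**(A1)** $K$ vanishes on $(1,\infty)$ and has a bounded derivative $K'\le0$ on $[0,1]$, and $K(1)>0$.

**(A2)** There are a function $\phi$, positive near $0$ with $\phi(0+)=0$, and numbers $f_v(x)\ge0$ such that:

(i) $\sup_v|F_x^v(u)/\phi(u)-f_v(x)|\to0$ as $u\downarrow0$, and $f(x):=\mathbf Ef_Y(x)>0$;

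(ii) $\phi(ur)/\phi(r)\to\tau_0(u)$ as $r\downarrow0$, uniformly in $u\in(0,1]$, where $\tau_0$ is non-decreasing and $\tau_0(\vartheta_1/\vartheta_2)>0$.

**(A3)** $h_n\to0$, $w_n\to\infty$ and $b_n\to\infty$, where
$$p_n=\phi(\gamma h_n),\qquad b_n=np_n/w_n^2 .$$

**(B1)** There are $C',\nu'>0$ such that, for all $0<\epsilon<1$ and all probability measures $Q$ with $0<QL^2<\infty$, at most $C'\epsilon^{-\nu'}$ balls of $L_2(Q)$-radius $\epsilon(QL^2)^{1/2}$ cover $\mathcal L$. Moreover, $\mathcal L$ is pointwise measurable: each member is a pointwise limit of a sequence from a fixed countable subclass.

**(M)** $\mathbf Ee^{tL(Y)}<\infty$ for some $t>0$, and $\sup_l(|c_l(x)|+|d_l(x)|)<\infty$.

### Discussion of Assumptions

Conditions (A1)–(A3) and (B1) are among the hypotheses of [4, Theorem 3.2], where $f(x)>0$ follows from condition (B3). By (A2)(ii), condition (A3) does not depend on the choice of $\gamma$. The coefficients are bounded in [4], and in the unbounded case the moment in (M) is implied by its condition (B4)(i).

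The bounded case (B′4)(i) of [4] is written as $L(Y)\mathbb 1_{\{X\in\mathcal J\}}\le L_0$ a.s., where $\mathcal J$ is the set of locations. It is used there as a bound on $L(Y)$ throughout the support of the kernel, that is, whenever $X$ lies in some ball centered at $x$. We read it in this way. By (B3) of [4], such a ball has positive probability given $Y=v$, for every $v$. Hence $L(Y)\le L_0$ a.s., and (M) holds again.

Some such reading is necessary, because the condition is empty when $\mathbb P(X\in\mathcal J)=0$. For example, take $\mathcal J=\{0\}\subset\mathbb R$, with $X$ standard normal and independent of $Y$, which is uniform on $(0,1)$. Let $\mathcal L$ consist of the functions $l_j=4^j\mathbb 1_{(2^{-j},2^{1-j}]}$, $j\ge1$, with $c_l=1$ and $d_l=0$. Then (B1) holds with $L=\sum_jl_j$. Yet $W_n(0,(l_j,\varrho))=-2^j$ for all large $j$, so the process does not belong to $l_\infty(T)$.

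We now define the rate function, which is that of [4]. For $k$ Lipschitz on $[0,1]$, put
$$\alpha(k)=k(1)-\int_0^1k'(u)\tau_0(u)\,du .$$
Let $\tau(a,b)=\tau_0(a/b)$ if $a\le b$, and $\tau(a,b)=1/\tau_0(b/a)$ otherwise. For $z_i=(l_i,\varrho_i)\in T$, set $\varrho=\min(\varrho_1,\varrho_2)$ and $k_{12}(u)=K(\varrho u/\varrho_1)K(\varrho u/\varrho_2)$, and define
$$R_\gamma(x,z_1,z_2)=\frac{\alpha(k_{12})\,\tau(\varrho,\gamma)}{\alpha(K)^2\,\tau(\varrho_1,\gamma)\tau(\varrho_2,\gamma)}\cdot\frac{\mathbf E[\mathcal M_{x,l_1}(Y)\mathcal M_{x,l_2}(Y)f_Y(x)]}{f(x)^2}.\tag{3.1}$$
Lemma 5.3 below shows that this is a bounded covariance function. Let $\{\Xi(z):z\in T\}$ be a centered Gaussian process with this covariance, and let $\mathscr Z$ be its closed linear span in $L_2$. For $\xi\in\mathscr Z$, put $\varphi(\xi)(z)=\mathbf E[\Xi(z)\xi]$. For $\psi\in l_\infty(T)$, put
$$I_x^\gamma(\psi)=\inf\big\{\tfrac12\mathbf E\xi^2:\ \xi\in\mathscr Z,\ \varphi(\xi)=\psi\big\},\qquad\inf\emptyset=\infty .$$
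As in [1], the symbols $\mathbb P_*$ and $\mathbb P^*$ denote inner and outer probability.

**Theorem 3.1.** *Assume* (A1)–(A3), (B1) *and* (M). *Then:*

(i) *the set $\{I_x^\gamma\le a\}$ is compact in $l_\infty(T)$ for every $a<\infty$;*

(ii) *for every open $O$ and every closed $F$ in $l_\infty(T)$,*
$$\liminf_{n\to\infty}\frac1{b_n}\log\mathbb P_*\big(w_nW_n(x,\cdot)\in O\big)\ge-\inf_OI_x^\gamma,$$
$$\limsup_{n\to\infty}\frac1{b_n}\log\mathbb P^*\big(w_nW_n(x,\cdot)\in F\big)\le-\inf_FI_x^\gamma .$$

The proof is given in Section 5.

**Remark 3.1.** By the preceding discussion, Theorem 3.1 contains [4, Theorem 3.2], in both the bounded and the unbounded case. Taking $\mathcal L$ finite gives [4, Theorem 3.1]. We do not use conditions (A4), (B2), (B4)(ii)–(iv) or (B′4)(ii) of [4]. Nor do we use continuity in $x$, compactness of the families of coefficients, or a density for $Y$. In particular, $b_n$ may tend to infinity arbitrarily slowly, and $b_n/(np_n)$ may tend to zero arbitrarily slowly.

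To let $x$ vary in a set $\mathcal J\subset\mathcal E$, we add three conditions.

**(U1)** The convergence in (A2)(i) is uniform in $x\in\mathcal J$, we have $\inf_{\mathcal J}f>0$, and $c_l(x)$, $d_l(x)$ are bounded on $\mathcal L\times\mathcal J$.

**(U2)** The class $\mathcal K=\{K(d(x,\cdot)/r):x\in\mathcal J,\ r>0\}$ satisfies (B1) with the constant envelope $K(0)$.

**(U3)** For some $\nu''>0$, the set $\mathcal J$ is covered by $O(\epsilon^{-\nu''})$ balls of radius $\epsilon$ centered in $\mathcal J$, as $\epsilon\downarrow0$. Moreover, $\log(1/p_n)=o(b_n)$.

**Theorem 3.2.** *Suppose that the assumptions of Theorem* 3.1 *hold at every $x\in\mathcal J$, together with* (U1)–(U3). *Let $\sigma^2=\sup_{x\in\mathcal J,\,z\in T}R_\gamma(x,z,z)$. For every $\lambda>0$,*
$$\lim_{n\to\infty}\frac1{b_n}\log\mathbb P\Big(\sup_{x\in\mathcal J,\,z\in T}w_n|W_n(x,z)|>\lambda\Big)=-\frac{\lambda^2}{2\sigma^2},$$
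*where $\mathbb P$ may be either $\mathbb P_*$ or $\mathbb P^*$, and the limit is $-\infty$ if $\sigma=0$.*

This proof is also given in Section 5.

**Remark 3.2.** This is the conclusion of [4, Theorem 3.3]. The uniformity in $x$ required by (U1) is not written in condition (A2) of [4], but it is used in Lemma 7.1 there. The other parts of (U1)–(U3) are among the hypotheses of that theorem.

## 4. CONCLUSIONS

Under (A1)–(A3), (B1) and (M), the functional moderate deviation principle follows from the convergence of covariances and one elementary Laplace transform bound. In our argument, a logarithmic restriction on the speed arises only from the union bound over locations in Theorem 3.2. We use independence and a fixed ratio $\vartheta_2/\vartheta_1$ throughout. Dependent samples and wider ranges of bandwidths are not covered.

## 5. PROOFS

For a function $g$ of $(u,v)\in\mathcal E\times\mathbb R^q$, write
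$$S_n(g)=\sum_{i=1}^n\big(g(\zeta_i)-Pg\big),\qquad Z_n(g)=\frac{S_n(g)}{b_nw_n},\qquad\|S_n\|_{\mathcal G}=\sup_{g\in\mathcal G}|S_n(g)| .$$
Then $w_nW_n(x,z)=Z_n(g_{n,x,z})$, where
$$g_{n,x,z}(u,v)=\frac{p_n}{\mathbf E\Delta_1(x,\varrho h)}\,\mathcal M_{x,l}(v)\,K\Big(\frac{d(x,u)}{\varrho h}\Big).$$

Let $\|\cdot\|_Q$ be the $L_2(Q)$-norm, and let $A\ge1$, $\nu>0$. A class $\mathcal G$ with envelope $G$ has *type* $(A,\nu)$ if, for every finite measure $Q$ with $QG^2<\infty$ and every $0<\epsilon\le1$, it splits into at most $A\epsilon^{-\nu}$ cells of $L_2(Q)$-diameter at most $\epsilon\|G\|_Q$. By (B1), the class $\mathcal L$ has some type. Three rules follow from the definition.

- A subclass has the same type.
- For bounded measurable $m$, the class $m\mathcal G$ with envelope $|m|G$ has the same type (use the measure $m^2Q$).
- The class $\mathcal G-\mathcal G$ with envelope $2G$ has type $(A^2,2\nu)$.

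**Lemma 5.1.** *Let $\mathcal G$ be a countable class of type $(A,\nu)$ with a bounded envelope $G$. Let $0<\delta\le1$ and $C=2A(4/\delta)^\nu$. Then*
$$\log\mathbf Ee^{\|S_n\|_{\mathcal G}}\le2\log C+8n\Big(\sup_{g\in\mathcal G}Pg^2+\delta^2PG^2\Big)+n\log Pe^{2^{12}G^4}.$$

Call a sequence of classes $\mathcal G_n$ with envelopes $G_n$ *admissible* if the classes are pointwise measurable, have a common type, and satisfy $P(e^{\kappa G_n}-1)=O(p_n)$ for some $\kappa>0$. Since $e^{\kappa s}-1\ge e^{\kappa s/2}(\kappa s/2)^j/j!$ for $s\ge0$, we then have
$$P\big(G_n^je^{\kappa G_n/2}\big)=O(p_n),\qquad j=1,2,\dots\tag{5.1}$$
For such a sequence, define
$$\Omega_n(\delta)=\sup\big\{|Z_n(g-g')|:\ g,g'\in\mathcal G_n,\ P(g-g')^2<\delta^2p_n\big\}.$$
By dominated convergence, this supremum is unchanged when $\mathcal G_n$ is replaced by its countable approximating subclass. In particular, it is measurable.

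**Lemma 5.2.** *Assume* (A3) *and $p_n\to0$, and let $(\mathcal G_n)$ be admissible.*

(i) *For every $\eta>0$,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}b_n^{-1}\log\mathbb P(\Omega_n(\delta)>\eta)=-\infty .$$

(ii) *For every $c>0$, uniformly over measurable $g$ with $|g|\le cG_n$,*
$$b_n^{-1}\log\mathbf Ee^{b_nZ_n(g)}=\frac{Pg^2}{2p_n}+o(1).$$

The last lemma places our process in this framework. Put $\vartheta=\vartheta_2^2/\vartheta_1$, so that $\vartheta>\vartheta_2$.

**Lemma 5.3.** *Under the assumptions of Theorem* 3.1:

(i) *$p_n^{-1}P(g_{n,x,z_1}g_{n,x,z_2})\to R_\gamma(x,z_1,z_2)$ uniformly on $T^2$, and the limit is bounded;*

(ii) *there is an admissible sequence such that, for large $n$, the class $\mathcal G_n$ contains $g_{n,x,z}$ for all $z\in T$.*

*Under the assumptions of Theorem* 3.2, *part* (i) *holds uniformly in $x\in\mathcal J$. Moreover, given points $x_n\in\mathcal J$, the class in* (ii) *can be chosen to contain all $g_{n,x,z}$ with $x\in\mathcal J$ and $d(x,x_n)\le(\vartheta-\vartheta_2)h$.*

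The three lemmas are proved in Section 6.

### Proof of Theorem 3.1

Write $I=I_x^\gamma$, $V_n(z)=Z_n(g_{n,x,z})$ and $d_\Xi(z,z')=\|\Xi(z)-\Xi(z')\|_2$. Take $(\mathcal G_n)$ from Lemma 5.3. Uniformly on $T^2$,
$$p_n^{-1}P(g_{n,x,z}-g_{n,x,z'})^2\to d_\Xi(z,z')^2 .$$
Also $PG_n^2=O(p_n)$. The type condition with $Q=P$, used for a single large $n$ at each scale, therefore shows that $(T,d_\Xi)$ is totally bounded. For $\delta>0$, choose a finite set $T_\delta\subset T$ and a map $\pi:T\to T_\delta$ with $d_\Xi(z,\pi z)\le\delta/2$ for all $z$. For large $n$,
$$\sup_{z\in T}|V_n(z)-V_n(\pi z)|\le\Omega_n(\delta).\tag{5.2}$$

*Level sets.* The map $\varphi$ is injective, so $\mathcal B_a:=\{I\le a\}$ is the image under $\varphi$ of the ball $\{\mathbf E\xi^2\le2a\}$ of $\mathscr Z$. By the Cauchy–Schwarz inequality,
$$|\psi(z)-\psi(z')|\le\sqrt{2a}\,d_\Xi(z,z'),\qquad\psi\in\mathcal B_a.\tag{5.3}$$
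Every sequence in the ball has a subsequence converging weakly to a point of the ball. The images converge pointwise, hence uniformly by (5.3) and total boundedness. This proves (i).

*Finite nets.* For $\theta\in\mathbb R^{T_\delta}$, put $H\theta=\sum_z\theta_z\Xi(z)$. Lemmas 5.2(ii) and 5.3(i) give
$$b_n^{-1}\log\mathbf E\exp\Big(b_n\sum_{z\in T_\delta}\theta_zV_n(z)\Big)\to\Lambda(\theta):=\tfrac12\|H\theta\|_2^2 .$$
By Theorem A.2, the vector $V_n|_{T_\delta}$ satisfies the large deviation principle with speed $b_n$ and rate $\Lambda^*$. We claim that
$$\Lambda^*(y)=\min\{I(\psi):\psi|_{T_\delta}=y\}.\tag{5.4}$$
Indeed, the adjoint of $H$ is $H^*\xi=\varphi(\xi)|_{T_\delta}$. If $y$ lies outside its range $(\ker H)^\perp$, both sides are infinite. If $y=H^*\xi$, both sides equal half the squared norm of the projection of $\xi$ onto the range of $H$.

Given $a\ge0$ and $\eta>0$, Lemma 5.2(i) allows us to choose $\delta$ so that
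$$\sqrt{2a}\,\delta\le\eta,\qquad\limsup_{n\to\infty}b_n^{-1}\log\mathbb P(\Omega_n(\delta)>\eta)<-a.\tag{5.5}$$
By (5.2) and (5.3), for large $n$ and on the event $\{\Omega_n(\delta)\le\eta\}$,
$$\sup_T|V_n-\psi|\le\max_{T_\delta}|V_n-\psi|+2\eta\qquad\text{for all }\psi\in\mathcal B_a.\tag{5.6}$$

*Lower bound.* Let $\psi\in O$ with $a=I(\psi)<\infty$. Choose $\eta$ so that $O$ contains the ball of radius $3\eta$ about $\psi$, and choose $\delta$ as in (5.5). By (5.6),
$$\mathbb P_*(V_n\in O)\ge\mathbb P\Big(\max_{T_\delta}|V_n-\psi|<\eta\Big)-\mathbb P(\Omega_n(\delta)>\eta).$$
By (5.4), the first probability on the right is at least $e^{-(a+o(1))b_n}$. By (5.5), the second is negligible in comparison. The lower bound follows.

*Upper bound.* We may assume $\inf_FI>0$. Let $0<a<\inf_FI$. The compact set $\mathcal B_a$ does not meet $F$, so their distance exceeds $3\eta$ for some $\eta>0$. Choose $\delta$ as in (5.5). If $V_n\in F$ and $\Omega_n(\delta)\le\eta$, then (5.6) places $V_n|_{T_\delta}$ in the closed set
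$$\Big\{y:\ \max_{T_\delta}|y-\psi|\ge\eta\ \text{ for all }\psi\in\mathcal B_a\Big\}.$$
On this set $\Lambda^*>a$, by (5.4). Hence $\limsup b_n^{-1}\log\mathbb P^*(V_n\in F)\le-a$. Let $a\uparrow\inf_FI$. □

### Proof of Theorem 3.2

Suppose that $R=R_\gamma(x,z,z)>0$. The open set $\{\psi:|\psi(z)|>\lambda\}$ contains $\varphi(s\Xi(z))$ for every $s>\lambda/R$, and this function has rate $s^2R/2$. Theorem 3.1 gives the lower bound $-\lambda^2/(2R)$, and we optimize over $(x,z)$.

For the upper bound, note first that $\tau_0(u)<1/2$ for some $u\in(0,1)$. This follows from $\phi(0+)=0$ and the uniformity in (A2)(ii). Thus $\phi(ur)\le\phi(r)/2$ for small $r$. Iterating gives $\phi(r)=O(r^\beta)$ for some $\beta>0$, so $\log(1/h)=o(b_n)$ by (U3). Consequently $\mathcal J$ is covered by $e^{o(b_n)}$ balls of radius $(\vartheta-\vartheta_2)h$.

For each ball, consider the outer probability that $\sup w_n|W_n(x,z)|>\lambda$, with $x$ restricted to the part of $\mathcal J$ in that ball. It suffices to bound the largest of these probabilities, say $q_n$. Let $x_n$ be the center of the corresponding ball, and take $(\mathcal G_n)$ from the last assertion of Lemma 5.3.

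By the type condition with $Q=P$, we can select at most $N_\delta$ of the relevant functions $g_{n,x,z}$ so that each of the others is at $L_2(P)$-distance less than $\delta\sqrt{p_n}$ from a selected one. The number $N_\delta$ does not depend on $n$. Let $\theta>0$ and $0<\eta<\lambda$. For each selected $g$, apply Markov's inequality and Lemma 5.2(ii) to $\pm\theta g$, using $Pg^2/p_n\le\sigma^2+o(1)$. This gives
$$q_n\le\mathbb P(\Omega_n(\delta)>\eta)+2N_\delta\exp\Big\{-b_n\Big(\theta(\lambda-\eta)-\tfrac12\theta^2\sigma^2+o(1)\Big)\Big\}.$$
Let $n\to\infty$, then $\delta\downarrow0$ using Lemma 5.2(i), then $\eta\downarrow0$. Finally, optimize over $\theta$. □

## 6. PROOF OF THE TECHNICAL LEMMAS

### Proof of Lemma 5.1

By monotone convergence, we may take $\mathcal G$ finite. We first show that
$$\mathbf Ee^{\|S_n\|_{\mathcal G}}\le C\,\mathbf Ee^{8r^2},\qquad r^2:=\max_{g\in\mathcal G}\sum_{i=1}^n(g^2+\delta^2G^2)(\zeta_i).\tag{6.1}$$
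Fix the sample and let $\mathcal V=\{(g(\zeta_i))_{i\le n}:g\in\mathcal G\}\subset\mathbb R^n$. Let $s$ be a vector of independent random signs. By Theorem A.1, it is enough to prove
$$\mathbf E_s\exp\Big(2\max_{a\in\mathcal V}|\langle s,a\rangle|\Big)\le Ce^{8r^2}.$$
We may assume $r>0$. For the counting measure $Q$ of the sample, $\delta\|G\|_Q\le r$. So for each $j\ge1$ there is a Euclidean $2^{-j}r$-net $\mathcal V_j\subset\mathcal V$ with at most $A(2^j/\delta)^\nu$ points. Every point of $\mathcal V$ is within $r$ of $\mathcal V_0:=\{0\}$, and $\mathcal V_{j_0}=\mathcal V$ for some $j_0\geq1$.

Link each $a\in\mathcal V_j$ to a nearest point $a'\in\mathcal V_{j-1}$, so that $|a-a'|\le2^{1-j}r$. Put $M_j=\max_{a\in\mathcal V_j}|\langle s,a-a'\rangle|$. Following the links down to $0$ gives $\max_{\mathcal V}|\langle s,a\rangle|\le\sum_{j\le j_0}M_j$. Since $\mathbf E_se^{\langle s,y\rangle}\le e^{|y|^2/2}$, we have
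$$\mathbf E_se^{2^{j+1}M_j}\le2A(2^j/\delta)^\nu e^{8r^2}.$$
Hölder's inequality with exponents $2^j$, together with $\sum_j2^{-j}=1$ and $\sum_jj2^{-j}=2$, yields
$$\mathbf E_s\exp\Big(2\sum_{j\le j_0}M_j\Big)\le\prod_{j\ge1}\Big(2A(2^j/\delta)^\nu e^{8r^2}\Big)^{2^{-j}}=Ce^{8r^2}.$$
This proves (6.1).

Now let $\mathcal G'=\{8(g^2+\delta^2G^2):g\in\mathcal G\}$, with envelope $16G^2$. Since $8|g_1^2-g_2^2|\le16G|g_1-g_2|$, the cells of $\mathcal G$ for the measure $G^2Q$ show that $\mathcal G'$ also has type $(A,\nu)$. By the definition of $r$,
$$8r^2\le8n\Big(\max_{g\in\mathcal G}Pg^2+\delta^2PG^2\Big)+\|S_n\|_{\mathcal G'}.\tag{6.2}$$
Apply (6.1) to $\mathcal G'$, and bound each of its members by the envelope:
$$\mathbf Ee^{\|S_n\|_{\mathcal G'}}\le C\,\mathbf E\exp\Big(16\sum_{i=1}^n\big(16G^2(\zeta_i)\big)^2\Big)=C\big(Pe^{2^{12}G^4}\big)^n.\tag{6.3}$$
Combining (6.1)–(6.3) proves the lemma. □

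### Proof of Lemma 5.2

(i) We may take $\mathcal G_n$ countable. Choose $B$ with $PG_n^2\le Bp_n$ for large $n$, and fix $0<\delta\le1$. Split each difference $g-g'$ in the definition of $\Omega_n(\delta)$ according to whether $G_n\le w_n$ or $G_n>w_n$. This gives $\Omega_n(\delta)\le\Omega_n'+\Omega_n''$.

We have $b_n\Omega_n'/\delta=\|S_n\|_{\mathcal G}$, where $\mathcal G$ consists of the functions $(\delta w_n)^{-1}(g-g')\mathbb 1_{\{G_n\le w_n\}}$. This class has a type independent of $n$, with envelope
$$G=2(\delta w_n)^{-1}G_n\mathbb 1_{\{G_n\le w_n\}}\le2/\delta .$$
Moreover, $n\sup_{\mathcal G}Pg^2\le b_n$ and $n\delta^2PG^2\le4Bb_n$. Since $G\le2/\delta$, (5.1) gives
$$n\log Pe^{2^{12}G^4}=O(nPG^4)=O(b_n/w_n^2).$$
Lemma 5.1 therefore yields
$$\log\mathbf Ee^{b_n\Omega_n'/\delta}\le(8+32B+o(1))\,b_n.\tag{6.4}$$

For the other part, put $D=2(\delta w_n)^{-1}G_n\mathbb 1_{\{G_n>w_n\}}$. Then $b_n\Omega_n''/\delta\le\sum_i(D(\zeta_i)+PD)$. For large $n$,
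$$e^D-1\le De^D\le2\delta^{-1}w_n^{-3}G_n^3e^{\kappa G_n/2}.$$
Hence, by (5.1),
$$\log\mathbf Ee^{b_n\Omega_n''/\delta}\le2nP(e^D-1)=O(b_n/w_n).\tag{6.5}$$
Markov's inequality, applied with (6.4) and (6.5), gives
$$\limsup_{n\to\infty}b_n^{-1}\log\mathbb P(\Omega_n(\delta)>\eta)\le8+32B-\frac{\eta}{2\delta}.$$
As $B$ does not depend on $\delta$, part (i) follows.

(ii) Put $y=g/w_n$. For large $n$ we have $|y|\le\kappa G_n/2$. Taylor's formula and (5.1) give
$$P(e^y-1)=Py+\tfrac12Py^2+O(p_n/w_n^3),$$
and this quantity is $O(p_n/w_n)$. Consequently
$$\log\mathbf Ee^{b_nZ_n(g)}=n(\log Pe^y-Py)=\tfrac n2Py^2+O\Big(\frac{np_n}{w_n^3}+\frac{np_n^2}{w_n^2}\Big).$$
Dividing by $b_n$ proves (ii), with an error $O(1/w_n+p_n)$. □

### Proof of Lemma 5.3

(i) Choose $u_0$ for which the supremum in (A2)(i) is at most $1$. Then $f_v(x)\le1+1/\phi(u_0)$ for all $v$. So (A2) gives $F_x^v(ur)/\phi(r)\to\tau_0(u)f_v(x)$ as $r\downarrow0$, uniformly in $v$ and $u\in(0,1]$.

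Let $k\ge0$ vanish on $(1,\infty)$ and be non-increasing and Lipschitz on $[0,1]$. Then
$$k(s)=k(1)\mathbb 1_{\{s\le1\}}-\int_0^1k'(u)\mathbb 1_{\{s\le u\}}\,du,\qquad s\geq0,$$
which is a positive mixture of indicators with total mass $k(0)$. Conditioning on $Y$, we obtain for every integrable $m(Y)$
$$\Big|\frac{\mathbf E[m(Y)k(d(x,X)/r)]}{\phi(r)}-\alpha(k)\,\mathbf E[m(Y)f_Y(x)]\Big|\le\varepsilon(r)\,k(0)\,\mathbf E|m(Y)|,\tag{6.6}$$
where $\varepsilon(r)\to0$ does not depend on $k$ or $m$. Note also that $k(1)\le\alpha(k)\le k(0)$.

By (A2)(ii), $\phi(\varrho h)/p_n\to\tau(\varrho,\gamma)$ uniformly on $\mathcal H_0$, and the limit lies between $\tau_0(\vartheta_1/\vartheta_2)$ and its reciprocal. Taking $m=1$ and $k=K$ in (6.6) gives, uniformly in $\varrho$,
$$\mathbf E\Delta_1(x,\varrho h)/p_n\to\alpha(K)f(x)\tau(\varrho,\gamma),\tag{6.7}$$
with a limit bounded away from zero. Next take $m=\mathcal M_{x,l_1}\mathcal M_{x,l_2}$, $k=k_{12}$ and $r=\min(\varrho_1,\varrho_2)h$. By (M), $\mathbf E|m(Y)|$ is bounded uniformly in $l_1,l_2$. Dividing by the two normalizations in (6.7) gives (3.1), uniformly on $T^2$, and shows that it is bounded.

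(ii) Let $x_n=x$, and let $\mathcal K_n$ consist of the functions $k_\varrho=K(d(x,\cdot)/\varrho h)$, $\varrho\in\mathcal H_0$. These are non-decreasing and right-continuous in $\varrho$. Right-continuity makes $\mathcal K_n$ pointwise measurable. Monotonicity gives, for every finite measure $Q$,
$$Q(k_\varrho-k_{\varrho'})^2\le K(0)\,|Qk_\varrho-Qk_{\varrho'}| .$$
Cutting the range of $Qk_\varrho$ into $\lceil\epsilon^{-2}\rceil$ equal intervals shows that $\mathcal K_n$ has type $(2,2)$ with envelope $K(0)$.

For an integer $B_0\ge1$, consider the class of functions
$$g(u,v)=(c_1l(v)+c_2)k(u),\qquad|c_1|,|c_2|\le B_0,\quad l\in\mathcal L,\quad k\in\mathcal K_n,$$
with envelope $G=B_0K(0)(1+L(v))$. It is pointwise measurable, and two of its members satisfy
$$|g-g'|\le K(0)(1+L)\max_i|c_i-c_i'|+B_0K(0)|l-l'|+B_0(1+L)|k-k'| .$$
Given $Q$ and $\epsilon$, split the coefficients into $O(\epsilon^{-2})$ squares of side at most $\epsilon B_0$. Split $\mathcal L$ using the $v$-marginal of $Q$, and split $\mathcal K_n$ using the $u$-marginal of $(1+L)^2Q$. The product cells have diameter at most $3\epsilon\|G\|_Q$. So this class has a type independent of $n$.

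Multiply the class and its envelope by $\mathbb 1_{\{d(x_n,u)\le\vartheta h\}}$, and call the results $\mathcal G_n$ and $G_n$. By (6.7) and (M), if $B_0$ is large enough then $\mathcal G_n$ contains every $g_{n,x,z}$ for large $n$. With $\kappa=t/(B_0K(0))$, inequality (6.6) for $k=\mathbb 1_{[0,1]}$ gives
$$P(e^{\kappa G_n}-1)\le\mathbf E\Big[e^{t(1+L(Y))}\mathbb 1_{\{d(x_n,X)\le\vartheta h\}}\Big]=O(\phi(\vartheta h))=O(p_n).$$
The last equality holds because $\phi(\vartheta_2h)/\phi(\vartheta h)\to\tau_0(\vartheta_1/\vartheta_2)>0$. Hence $(\mathcal G_n)$ is admissible.

Under (U1), the bound on $f_v(x)$ and the estimates (6.6) and (6.7) are uniform in $x\in\mathcal J$. For the last assertion, repeat the construction with the given points $x_n$, and with the class $\mathcal K$ of (U2) in place of $\mathcal K_n$. If $d(x,x_n)\le(\vartheta-\vartheta_2)h$, then $g_{n,x,z}$ vanishes outside $\{d(x_n,u)\le\vartheta h\}$ by the triangle inequality, so it belongs to $\mathcal G_n$. □

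## APPENDIX A

**Theorem A.1** (symmetrization; [18, Lemma 2.3.1]). *Let $\mathcal G$ be a finite class of bounded measurable functions. Let $s_1,\dots,s_n$ be independent uniform signs, independent of the sample. Then*
$$\mathbf Ee^{\|S_n\|_{\mathcal G}}\le\mathbf E\exp\Big(2\max_{g\in\mathcal G}\Big|\sum_{i=1}^ns_ig(\zeta_i)\Big|\Big).$$

**Theorem A.2** (Gärtner–Ellis; [6, Theorem 2.3.6]). *Let $V_n$ be random vectors in $\mathbb R^m$, and let $b_n\to\infty$. Suppose that $b_n^{-1}\log\mathbf Ee^{b_n\langle\theta,V_n\rangle}\to\Lambda(\theta)$ for every $\theta$, where $\Lambda$ is finite and differentiable on $\mathbb R^m$. Then $V_n$ satisfies the large deviation principle with speed $b_n$ and rate function $\Lambda^*(y)=\sup_\theta\{\langle\theta,y\rangle-\Lambda(\theta)\}$.*

## REFERENCES

1. M. A. Arcones, "The large deviation principle for stochastic processes. I," Teor. Veroyatnost. i Primenen. **47** (4), 727–746 (2002).
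2. M. A. Arcones, "The large deviation principle for stochastic processes. II," Teor. Veroyatnost. i Primenen. **48** (1), 122–150 (2003).
3. M. A. Arcones, "Moderate deviations of empirical processes," in *Stochastic Inequalities and Applications*, Progr. Probab. 56 (Birkhäuser, Basel, 2003), pp. 189–212.
4. N.-E. Berrahou, S. Bouzebda, and L. Douge, "Functional uniform-in-bandwidth moderate deviation principle for the local empirical processes involving functional data," Math. Methods Statist. **33** (2024).
5. M. Cherfi, "Large deviations theorems in nonparametric regression on functional data," C. R. Math. Acad. Sci. Paris **349** (9–10), 583–585 (2011).
6. A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, New York, 1998).
7. U. Einmahl and D. M. Mason, "An empirical process approach to the uniform consistency of kernel-type function estimators," J. Theoret. Probab. **13** (1), 1–37 (2000).
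8. F. Ferraty, A. Mas, and P. Vieu, "Nonparametric regression on functional data: Inference and practical aspects," Aust. N. Z. J. Stat. **49**, 267–286 (2007).
9. F. Ferraty and P. Vieu, *Nonparametric Functional Data Analysis* (Springer, New York, 2006).
10. E. Giné and A. Guillou, "On consistency of kernel density estimators for randomly censored data: Rates holding uniformly over adaptive intervals," Ann. Inst. H. Poincaré Probab. Statist. **37** (4), 503–522 (2001).
11. M. Ledoux, "Sur les déviations modérées des sommes de variables aléatoires vectorielles indépendantes de même loi," Ann. Inst. H. Poincaré Probab. Statist. **28** (2), 267–280 (1992).
12. Q. Liu and S. Zhao, "Pointwise and uniform moderate deviations for nonparametric regression function estimator on functional data," Statist. Probab. Lett. **83** (5), 1372–1381 (2013).
13. D. Louani and S. M. Ould Maouloud, "Large deviation results for the nonparametric regression function estimator on functional data," Math. Methods Statist. **21** (4), 298–313 (2012).
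14. D. M. Mason, "A uniform functional law of the logarithm for the local empirical process," Ann. Probab. **32** (2), 1391–1418 (2004).
15. D. Panchenko, "Symmetrization approach to concentration inequalities for empirical processes," Ann. Probab. **31** (4), 2068–2081 (2003).
16. D. Pollard, *Empirical Processes: Theory and Applications* (Institute of Mathematical Statistics, Hayward, CA, 1990).
17. F. Portier, "A uniform relative deviation inequality for VC-subgraph classes," arXiv:2607.11719 (2026).
18. A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes* (Springer, New York, 1996).
19. L. Wu, "Large deviations, moderate deviations and LIL for empirical processes," Ann. Probab. **22** (1), 17–27 (1994).
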